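# Clean Rates for Generic Dirty Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Ravikumar bound the error of their superposition estimator by the number of components times the rate of the hardest component. We show that the same estimator can recover each component at its own single-structure rate, with no false positives and no excess rank. The result covers least squares with Gaussian noise and any number of sparse, group-sparse and low-rank components. The design is deterministic. It must be a near isometry on the true model, and each single atom must be weakly correlated with that model. Magnitudes are arbitrary, while signs, group directions and left singular vectors are uniformly random.

For sparse components, we prove that some assumption on the signs is necessary and that our correlation condition is optimal up to a constant. For isotropic sub-Gaussian designs, the required sample size is linear in the total complexity, up to a logarithm. There is one exception: when $k_0$ sparse coefficients occur together with a low-rank component, we lose a further factor of at most $\sqrt{k_0}$.

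## 1 Introduction

A *clean* high-dimensional model has one structure, such as sparsity or low rank. Its regularized estimator has error of order $\lambda\Psi$, where $\lambda$ is the penalty level and $\Psi$ is a compatibility constant [17]. A *dirty* model is a sum of structured components $\theta^*_\alpha$, $\alpha\in I$. For convex losses and decomposable norms, under restricted strong convexity and structural incoherence, Theorem 1 of Yang and Ravikumar [21] gives

$$\|\hat\theta-\theta^*\|\le\sum_{\alpha}\|\hat\theta_\alpha-\theta^*_\alpha\|\le\frac{|I|}{\bar\kappa}\Big(\frac32\max_\alpha\lambda_\alpha\Psi_\alpha+\sqrt{\bar\kappa\tau_{\mathcal L}}\Big).\tag{1}$$

Here $\bar\kappa$ is a curvature and $\tau_{\mathcal L}$ is an approximation term.

This bound treats a component with one nonzero entry no better than a component with a million. The bounds of Agarwal, Negahban and Wainwright [1] also pool the errors. Gu and Banerjee [10] allow general norms, but bound every component by the largest Gaussian width. McCoy and Tropp [15] find the sample size for stable demixing of randomly rotated structures. These results do not say whether a simple component must pay for the complexity of the others.

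Finer bounds are known in particular settings:

- For the Lasso with $k$ nonzero coefficients, coordinatewise bounds follow from mutual coherence [14], which in high dimensions costs $n\gtrsim k^2$ samples, or from a uniform irrepresentable condition [19].
- Gaussian designs need fewer samples [11, 19]. Chen, Li, Tian and Zhu [8] show that the quadratic cost is unavoidable if signal and noise may depend on the design, and avoidable otherwise.
- For fixed designs, Tropp [18] and Candès and Plan [6] pass the quadratic barrier using random signs; see [3, 9] for groups. However, the support theorem of [6] needs every nonzero coefficient to be large, and its results for arbitrary magnitudes concern the total prediction error.
- Chen, Fan, Ma and Yan [7] obtain entrywise bounds for robust PCA with random outliers.

The difficulty with arbitrary magnitudes is that the estimator becomes a nonlinear function of the random signs. Lipschitz functions of signs need not concentrate at a dimension-free scale. We show that the effect of one sign flip on the other coordinates can be reproduced by a short shift of the Gaussian noise. This yields a sub-Gaussian bound on the interference between components.

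As a result, the right side of (1) is replaced, for component $\alpha$, by a constant times $\lambda_\alpha\Psi_\alpha$. To our knowledge, the resulting support and sup-norm guarantees are new even for the ordinary Lasso. Our hypotheses and those of [21] do not imply each other. We restrict the loss, the norms and the signal, but need curvature only on the true model. Proposition 1 shows that the conclusion is false under the hypotheses of [21] alone.

## 2 Problem Setup

We observe

$$y=\sum_{\alpha\in I}X_\alpha\theta^*_\alpha+\sigma w,\qquad w\sim N(0,I_n),\quad\sigma>0,$$

where the $X_\alpha:\Omega_\alpha\to\mathbb R^n$ are fixed linear maps. The choice $X_\alpha=XB_\alpha$ is regression on the sum $\theta^*=\sum_\alpha B_\alpha\theta_\alpha^*$, with one dictionary $B_\alpha$ for each structure.

An element of $\Omega_\alpha$ is a list of blocks $\theta_j\in\mathbb R^{m_\alpha\times m'_\alpha}$, $j\in J_\alpha$, where $m_\alpha\ge m'_\alpha$. The regularizer and its dual norm are

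$$\mathcal R_\alpha(\theta_\alpha)=\sum_{j\in J_\alpha}\|\theta_j\|_{\rm nuc},\qquad \mathcal R^*_\alpha(u_\alpha)=\max_{j\in J_\alpha}\|u_j\|_{\rm op}.$$

*Scalar* blocks ($m_\alpha=1$) give the $\ell_1$ norm. *Vector* blocks ($m_\alpha>m'_\alpha=1$) give the group Lasso norm. *Matrix* blocks ($m'_\alpha\ge2$) give nuclear norms. We study the estimator of [21] with squared loss:

$$(\hat\theta_\alpha)_{\alpha\in I}\in\arg\min\ \mathcal L(\theta)+\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\theta_\alpha),\qquad \mathcal L(\theta)=\frac1{2n}\Big\|y-\sum_\alpha X_\alpha\theta_\alpha\Big\|^2.\tag{2}$$

From now on $\theta$ denotes the tuple of components in $\Omega=\bigoplus_\alpha\Omega_\alpha$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $s_l(\cdot)$ for the $l$-th singular value. The total number of blocks is $p$. For $j\in J_\alpha$ put $\lambda_j=\lambda_\alpha$ and $m_j=m_\alpha$.

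Let $r_j=\operatorname{rank}\theta^*_j$, and call block $j$ *active* if $r_j>0$. Then $k_\alpha=\sum_{j\in J_\alpha}r_j$ is the sparsity, the number of active groups, or the total rank, and $\Psi_\alpha\asymp\sqrt{k_\alpha}$. Finally, set

$$A\theta=n^{-1/2}\sum_\alpha X_\alpha\theta_\alpha,\qquad W=A^\top A-\mathrm{Id},\qquad\sigma_n=\sigma/\sqrt n .$$

The letters $c,C$ denote positive absolute constants.

## 3 Error Bounds for Each Component

Define the model set $\mathcal M=\{D\in\Omega:\operatorname{rank}D_j\le2r_j\text{ for all }j\}$ and the seminorm

$$\|v\|_{\mathcal M}=\sup_{D\in\mathcal M,\ \|D\|\le1}\langle v,D\rangle=\Big(\sum_j\sum_{l\le2r_j}s_l(v_j)^2\Big)^{1/2}.$$

If no matrix block is active, this is the Euclidean norm of $v$ on the true support. An *atom* is a unit vector supported on one block and of rank one there. We use three conditions.

**(D1) Isometry on the model.** $\|WD\|_{\mathcal M}\le\frac12\|D\|$ for all $D\in\mathcal M$.

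**(D2) Atomic incoherence.** $\|Wa\|_{\mathcal M}\le\delta$ for every atom $a$.

**(D3) Generic orientation.** $\theta^*_j=Q_j\theta^\circ_j$ for fixed $\theta^\circ_j$. The $Q_j$ are uniform on the orthogonal groups $O(m_j)$, independent of each other and of $w$. If $m_j\ge2$, then $r_j<m_j$.

The first two conditions are deterministic. They replace restricted strong convexity and structural incoherence, conditions (C3) and (C4) of [21]. For a scalar block, $Q_j$ is a random sign. Condition (D3) places no restriction on supports, nonzero singular values or right singular vectors.

Let $k_0$ be the number of active scalar blocks if some matrix block is active, and let $k_0=0$ otherwise. Put

$$\nu=\max\Big\{\sigma_n,\ \max_{j\text{ active}}\frac{\lambda_j}{\sqrt{m_j}}\Big\},\qquad \eta=\frac{\delta\nu}{\sigma_n}\big(1+\delta\sqrt{k_0}\big).$$

Let $\hat\theta^{\rm or}_\alpha$ be the oracle estimator, which solves (2) with all other components fixed at their true values.

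**Theorem 1.** *Suppose that (D1)–(D3) hold. Fix $t\ge1$ and nonrandom penalties $\lambda_\alpha\ge\sigma_n\sqrt{m_\alpha+t}$, and suppose that $\eta\le c$. Outside an event of probability at most $2pe^{-t}$, the following holds. If*

$$\lambda_\alpha\ge2\mathcal R^*_\alpha\big(\nabla_{\theta_\alpha}\mathcal L(\theta^*)\big)\quad\text{for all }\alpha,\tag{3}$$

*then (2) has a unique solution, and for every $\alpha\in I$:*

*(a) The error satisfies*

$$\|\hat\theta_\alpha-\theta^*_\alpha\|^2\le7\sum_{j\in J_\alpha}\sum_l\min\{s_l(\theta^*_j)^2,\lambda_\alpha^2\}\le7\lambda_\alpha^2k_\alpha .$$

*(b) $\mathcal R^*_\alpha(\hat\theta_\alpha-\theta^*_\alpha)\le\frac53\lambda_\alpha$, and $\operatorname{rank}\hat\theta_j\le r_j$ for all $j\in J_\alpha$. In particular, inactive blocks are estimated as zero.*

*(c) $\|\hat\theta_\alpha-\hat\theta^{\rm or}_\alpha\|\le C\eta\,\lambda_\alpha\sqrt{k_\alpha}$.*

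**Remarks.**

1. Condition (3) is the tuning rule of [21]. Neither $|I|$ nor the other components appear in the bounds (a) and (b). Summing (a) replaces $|I|\max_\alpha\lambda_\alpha\Psi_\alpha$ in (1) by $\sum_\alpha\lambda_\alpha\Psi_\alpha$.
2. When $\eta\to0$, part (c) says that not knowing the other components has a cost of lower order than the clean rate.
3. For sparse components with $\lambda_\alpha\asymp\sigma_n\sqrt{\log p}$, the requirement is $\delta\lesssim1/\sqrt{\log p}$. Bounding the interference by Cauchy–Schwarz would require $\delta\lesssim1/\sqrt k$, where $k=\sum_\alpha k_\alpha$.
4. The term $k_0$ is present only when scalar and matrix blocks are both active. We do not know whether it is needed.

For sparse components, (D3) cannot be dropped and the order of the bound on $\delta$ cannot be improved.

**Proposition 1.** *Let $0<\delta\le\frac12$, and let $q\ge4/\delta^2$ and $N\ge1$ be integers. There is a design with two sparse components and $n=p=N(q+1)$ that has the following properties. Take $\lambda_1=\lambda_2=\lambda=4\sigma_n\sqrt{\log p}$ and $\theta^*_1=0$, and let all $Nq$ entries of $\theta_2^*$ have magnitude $2\lambda$. Then (D1) and (D2) hold, as do (C1)–(C4) of [21] with zero tolerances. Moreover:*

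*(a) If $N=1$ and all signs are positive, then with probability at least $1-4/p$, (3) holds and $\|\hat\theta_1\|\ge\delta\lambda\sqrt{k_2}/4$.*

*(b) If the signs are uniformly random, $q=\lceil4/\delta^2\rceil$ and $\delta\ge4/\sqrt{\log N}$, then with probability at least $1-4/p-e^{-N^{3/4}/16}$, (3) holds and $\|\hat\theta_1\|^2\ge\lambda^2N^{3/4}/16$.*

In both cases the conclusion of Theorem 1 would be $\hat\theta_1=0$.

## 4 Linear Regression

Let $X_\alpha=XB_\alpha$. The rows of $X$ are independent and isotropic, with sub-Gaussian norm at most $K$, and $X$ is independent of $(\theta^*,w)$. Write $B\theta=\sum_\alpha B_\alpha\theta_\alpha$; a covariance matrix can be absorbed into $B$. Constants $C_K$ depend only on $K$. For $t\ge1$, define the total complexity

$$d=\sum_\alpha k_\alpha m_\alpha+\max_\alpha m_\alpha+t.$$

**Proposition 2.** *Suppose that $\|BD\|\le2\|D\|$ whenever $D$ is supported on one block. Suppose also that $B^\top B-\mathrm{Id}$ satisfies (D1) with $\frac14$ in place of $\frac12$, and (D2) with constant $\delta_0$. If $n\ge C_Kd$, then with probability at least $1-2pe^{-t}$, (D1) holds, (D2) holds with $\delta=\delta_0+C_K\sqrt{d/n}$, and $\|Aa\|\le3$ for all atoms $a$.*

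**Corollary 1.** *Assume the hypotheses of Proposition 2 and (D3). Take $\lambda_\alpha=C_0\sigma_n\sqrt{m_\alpha+t}$ for a suitable absolute constant $C_0$. Let*

$$\rho=1+\frac{t}{\min_{j\text{ active}}m_j},\qquad \omega=\rho+\sqrt{\rho k_0}.$$

*If $\delta_0^2\,\omega\le c$ and $n\ge C_K\,d\,\omega$, then with probability at least $1-5pe^{-t}$ all conclusions of Theorem 1 hold. In particular,*

$$\|\hat\theta_\alpha-\theta^*_\alpha\|^2\le C\sigma^2\,\frac{k_\alpha(m_\alpha+t)}n\qquad\text{for every }\alpha .$$

Take $B=\mathrm{Id}$ and $t=2\log p$. For sparse components, $n\gtrsim(k+\log p)\log p$ suffices. If all active blocks have $m_j\ge t$, then $n\gtrsim d$ suffices.

If $B=\mathrm{Id}$, all components are sparse, and $X$ has independent symmetric entries, then the corollary holds for each fixed signal. The random signs can be moved into the columns of $X$ without changing its law.

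We next consider sparse plus group-sparse regression in a common basis, $y=X(\theta^*_s+\theta^*_g)+\sigma w$. The two dictionaries now share directions, which is also an obstacle for structural incoherence; see Yang and Lozano [20]. The proof of Theorem 1 still applies if the supports are separated.

**Corollary 2.** *Let $X$ be as above, with $p$ columns divided into groups of size $m\ge t\ge1$. Let $\theta_g^*$ have $k_g$ active groups and $\theta^*_s$ have $k_s$ nonzero entries, both satisfying (D3). Suppose that $\theta_s^*$ vanishes on the active groups and has at most $cm/t$ nonzero entries in each other group. Take $\lambda_g=C_1\sigma_n\sqrt m$ and $\lambda_s=C_2\sigma_n\sqrt t$ for suitable absolute constants $C_1,C_2$.*

*If $n\ge C_K\,t\,(k_s+(k_g+1)m)$, then with probability at least $1-Cpe^{-t}$ the solution is unique, neither component has a false positive, and*

$$\|\hat\theta_s-\theta^*_s\|^2\le C\sigma^2\frac{k_st}{n},\qquad\|\hat\theta_g-\theta^*_g\|^2\le C\sigma^2\frac{k_gm}{n} .$$

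We do not treat sparse plus low-rank matrices in a common basis, where (D1) fails.

## 5 Unions of Bases

The last application has no randomness in the design.

**Corollary 3.** *Let all components be sparse, with uniformly random signs independent of $w$. Let $X_\alpha=\sqrt nB_\alpha$ for orthogonal $n\times n$ matrices $B_\alpha$, so that $p=n|I|\ge2$. Suppose that columns from different bases have inner products at most $\mu$ in absolute value. Suppose also that the Gram matrix of the $k$ active columns of the $B_\alpha$ is within $\frac12$ of the identity in operator norm.*

*If $\mu^2k\log p\le c$ and $\lambda_\alpha=4\sigma_n\sqrt{\log p}$, then with probability at least $1-4/p$ there are no false positives, and*

$$\|\hat\theta_\alpha-\theta_\alpha^*\|^2\le112\,\sigma^2\frac{k_\alpha\log p}{n}\qquad\text{for every }\alpha.$$

When $\mu\asymp n^{-1/2}$, this allows $k$ of order $n/\log p$. The Gram condition holds for most supports of that size [6, 18].

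By contrast, (1) applies to the identity and Walsh–Hadamard bases only for $k\lesssim\sqrt n$. When $n$ is a power of 4, some vector is $\sqrt n$-sparse in both bases. This forces tolerances of order $n^{-1/2}$ in (C3)–(C4), which make $\bar\kappa$ negative for larger $k$.

# Appendix

## A Properties of the Thresholding Map

Let $S:\Omega\to\Omega$ soft-threshold the singular values of block $j$ at $\lambda_j$. It is the proximal map of the penalty in (2). The map $P=\mathrm{Id}-S$ projects block $j$ onto the operator-norm ball of radius $\lambda_j$. Both maps are nonexpansive and commute with blockwise left multiplication by orthogonal matrices. As for every proximal map,

$$\|S(x)-S(x')\|^2\le\langle S(x)-S(x'),x-x'\rangle .\tag{4}$$

Weyl's inequality gives

$$\|x_j\|_{\rm op}\le\lambda_j\quad\Longrightarrow\quad\operatorname{rank}S(\theta+x)_j\le\operatorname{rank}\theta_j.\tag{5}$$

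We need a truncation that is Lipschitz in $\|\cdot\|_{\mathcal M}$. The Fourier argument below is classical [2].

**Lemma 1.** *There is an odd, blockwise map $\varphi:\Omega\to\Omega$ such that $\|\varphi(u)_j\|_{\rm op}\le\lambda_j$ always, $\varphi(u)_j=u_j$ when $\|u_j\|_{\rm op}\le2\lambda_j/3$, and*

$$\|\varphi(u)-\varphi(u')\|_{\mathcal M}\le\sqrt3\,\|u-u'\|_{\mathcal M}.$$

*Proof.* Fix a block and write $\lambda=\lambda_j$. Define $f$ by $f(0)=0$ and

$$f'=\tfrac{3}{2\lambda}\,\mathbf 1_{[-\lambda,\lambda]}*\mathbf 1_{[-\lambda/3,\lambda/3]}.$$

Then $f$ is odd, $|f|\le\lambda$, and $f(x)=x$ for $|x|\le2\lambda/3$. Let $\varphi$ apply $f$ to the singular values.

By Plancherel and Cauchy–Schwarz, $f'(x)=\int e^{i\xi x}\psi(\xi)\,d\xi$ with

$$\int|\psi|\le\tfrac3{2\lambda}\sqrt{2\lambda}\sqrt{2\lambda/3}=\sqrt3.$$

For symmetric matrices $H,H'$, Duhamel's formula gives

$$f(H)-f(H')=\int\psi(\xi)\int_0^1e^{i\tau\xi H}(H-H')e^{i(1-\tau)\xi H'}\,d\tau\,d\xi .$$

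Hence $f$ is $\sqrt3$-Lipschitz in every unitarily invariant norm.

For an active block, apply this to the symmetric dilations of $u_j$ and $u'_j$, with the norm $(\sum_{l\le4r_j}s_l^2)^{1/2}$. Since $f$ is odd, it maps the dilation of $u_j$ to that of $\varphi(u)_j$. Dilation repeats each singular value twice. Summing squares over the blocks finishes the proof. ∎

For any $\theta$ with block ranks $r_j$, define

$$T_\theta(u)=S(\theta+\varphi(u))-\theta=\varphi(u)-P(\theta+\varphi(u)).\tag{6}$$

By (5), both $T_\theta(u)$ and $T_\theta(u)-T_\theta(u')$ lie in $\mathcal M$. Therefore (4) and Lemma 1 give

$$\|T_\theta(u)-T_\theta(u')\|\le\sqrt3\,\|u-u'\|_{\mathcal M}.\tag{7}$$

## B Proof of Theorem 1

As in the primal-dual witness method [19], we construct a candidate and then verify that it is optimal. The candidate is the fixed point of a contraction, in the spirit of iterative thresholding [4].

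**Lemma 2.** *Assume (D1). For every $b\in\Omega$ and every $\theta$ with block ranks $r_j$, the equation $\Delta=T_\theta(b-W\Delta)$ has a unique solution $\Delta(\theta,b)$. It lies in $\mathcal M$ and is odd in $(\theta,b)$. Moreover:*

*(i) $\Delta(\theta,b)-\Delta(\theta,b')$ lies in $\mathcal M$ and has norm at most $13\|b-b'\|_{\mathcal M}$.*

*(ii) If $\theta'$ has the same block ranks, there is an $x$ with $\|x_j\|_{\rm op}\le\lambda_j$ for all $j$ such that*

$$\Delta(\theta',b)=\Delta(\theta,b-WE)+E,\qquad E=P(\theta+x)-P(\theta'+x),\qquad\operatorname{rank}E_j\le4r_j .$$

The proof is in Appendix B.1. Now take $b=-\nabla\mathcal L(\theta^*)=\sigma_nA^\top w$ and $\Delta=\Delta(\theta^*,b)$. The main step is the following bound, proved in Appendix B.2.

**Proposition 3.** *Assume (D1)–(D3) and $\delta\nu\le\sigma_n/2$. For every fixed $v\in\Omega$ and $\tau\ge1$,*

$$\mathbb P\Big(|\langle v,\Delta\rangle|>C\nu\big(1+\delta\sqrt{k_0}\big)\|v\|_{\mathcal M}\sqrt\tau\Big)\le e^{-\tau}.$$

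*Interference.* Taking $\frac14$-nets of two unit spheres gives at most $9^{2m_j}$ atoms $a$ in block $j$ such that $\|(W\Delta)_j\|_{\rm op}\le2\max_a|\langle Wa,\Delta\rangle|$. Apply Proposition 3 with $v=Wa$ and $\tau=t+5m_j$, and use (D2). With probability at least $1-pe^{-t}$,

$$\|(W\Delta)_j\|_{\rm op}\le C\eta\,\sigma_n\sqrt{m_j+t}\le C\eta\lambda_j\le\lambda_j/6\qquad\text{for all }j.\tag{8}$$

Assume (3) and (8), and put $u=b-W\Delta$. Then $\|u_j\|_{\rm op}\le2\lambda_j/3$, so $\varphi(u)=u$.

*Optimality.* Let $\hat\theta=\theta^*+\Delta$. Since $\nabla\mathcal L(\hat\theta)=A^\top A\Delta-b=\Delta-u$, we have

$$\hat\theta=S(\theta^*+u)=S\big(\hat\theta-\nabla\mathcal L(\hat\theta)\big).\tag{9}$$

This is the optimality condition for (2).

*Uniqueness.* Any minimizer $\tilde\theta$ has the same fitted value $A\tilde\theta=A\hat\theta$. Hence $z=-\nabla\mathcal L(\hat\theta)=P(\theta^*+u)$ is a subgradient of the penalty at $\tilde\theta$. The rank of $\tilde\theta_j$ is therefore at most the number of singular values of $z_j$ equal to $\lambda_j$. This number is at most $r_j$, because $s_{r_j+1}(\theta_j^*+u_j)\le2\lambda_j/3$. Thus $\tilde\theta-\hat\theta\in\mathcal M\cap\ker A$, and (D1) forces $\tilde\theta=\hat\theta$.

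*Part (b).* The rank bound is (5). The norm bound follows from $\Delta=u-P(\theta^*+u)$.

*Part (a).* Let $\theta'_j$ retain the $r'_j$ singular values of $\theta^*_j$ that exceed $\lambda_j$. Set

$$\Delta'=S(\theta'+u)-\theta'=u-P(\theta'+u).$$

Then $\Delta'_j$ has rank at most $2r_j'$ and operator norm at most $5\lambda_j/3$. Since $P$ is nonexpansive, $\|\Delta_j-\Delta'_j\|\le\|\theta^*_j-\theta'_j\|$. By Cauchy–Schwarz,

$$\|\Delta_j\|^2\le\Big(\frac{50}9+1\Big)\big(\lambda_j^2r'_j+\|\theta^*_j-\theta'_j\|^2\big)\le7\sum_l\min\{s_l(\theta^*_j)^2,\lambda_j^2\}.$$

Sum over $j\in J_\alpha$.

*Part (c).* The oracle problem for $\alpha$ inherits (D1)–(D3). It has the same $b_\alpha$, and its value of $\eta$ is no larger. So (8), (9) and uniqueness hold for all the oracle problems, outside a further event of probability $pe^{-t}$.

Thus $\hat\theta_j^{\rm or}=S(\theta^*+u^{\rm or})_j$ with $\|u_j-u_j^{\rm or}\|_{\rm op}\le C\eta\lambda_j$. The difference $\hat\theta_j-\hat\theta^{\rm or}_j$ has rank at most $2r_j$, so (4) bounds its norm by $C\eta\lambda_j\sqrt{2r_j}$. Sum squares over $j\in J_\alpha$. ∎

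### B.1 Proof of Lemma 2

The map $\Delta\mapsto T_\theta(b-W\Delta)$ takes values in the closed set

$$\{\Delta:\operatorname{rank}(\theta_j+\Delta_j)\le r_j\text{ for all }j\}.$$

The points of this set, and their differences, lie in $\mathcal M$. By (7) and (D1), the map is a contraction there with constant $\sqrt3/2$. This gives existence and uniqueness. It also gives (i), because $\sqrt3/(1-\sqrt3/2)<13$. Oddness follows from uniqueness and $T_{-\theta}(-u)=-T_\theta(u)$.

For (ii), let $\Delta'=\Delta(\theta',b)$, $u'=b-W\Delta'$ and $x=\varphi(u')$. Put $E=T_{\theta'}(u')-T_\theta(u')$. By (6), $E$ has the stated form, and it is a difference of two elements of $\mathcal M$. Finally,

$$\Delta'-E=T_\theta(u')=T_\theta\big((b-WE)-W(\Delta'-E)\big),$$

so uniqueness gives $\Delta'-E=\Delta(\theta,b-WE)$. ∎

### B.2 Proof of Proposition 3

We use two standard consequences of logarithmic Sobolev inequalities. In both, $\tau\ge1$.

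- **(F1)** ([12, Ch. 5], [16, Ch. 5].) Let the $Q_j$ be uniform on $SO(m_j)$, $m_j\ge2$, and let $w$ be standard Gaussian, all independent. If $F$ is $L$-Lipschitz for the metric $(\sum_jm_j\|Q_j-Q_j'\|^2+\|w-w'\|^2)^{1/2}$, then $\mathbb P(|F-\mathbb EF|>CL\sqrt\tau)\le\frac12e^{-\tau}$.
- **(F2)** ([5, Ch. 5].) Let $\varepsilon$ be a uniform sign vector, and let $\varepsilon^i$ be $\varepsilon$ with its $i$-th sign flipped. If $\sum_i(F(\varepsilon^i)-F(\varepsilon))^2\le L^2$ for every $\varepsilon$, the same tail bound holds.

Since $\Delta\in\mathcal M$, we may assume $\|v\|_{\mathcal M}=1$. Put

$$h(\theta,w)=\langle v,\Delta(\theta,\sigma_nA^\top w)\rangle .$$

The function $h$ is bounded and odd, and $(\theta^*,w)$ has a symmetric law. Hence $\mathbb Eh=0$.

Let $\varepsilon$ collect the signs of the active scalar blocks, and let $Q$ collect the rotations of the other active blocks. For each of the latter, $r_j<m_j$, so some reflection fixes $\theta_j^\circ$. We may therefore take $Q_j$ uniform on $SO(m_j)$ without changing the law of $\theta^*$.

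**Step 1: noise and rotations.** By (D1), $\|AD\|^2\le\frac32\|D\|^2$ on $\mathcal M$. Hence

$$\|A^\top g\|_{\mathcal M}\le\sqrt{3/2}\,\|g\|\qquad\text{for all }g\in\mathbb R^n.\tag{10}$$

By Lemma 2(i), $h$ is $16\sigma_n$-Lipschitz in $w$.

Next change $Q$ to $Q'$, and let $O_j=Q'_jQ_j^\top$. In Lemma 2(ii), working on one block,

$$E_j=P(\theta_j+x_j)-O_jP(\theta_j+O_j^\top x_j).$$

Both $x_j$ and $P(\theta_j+x_j)$ have operator norm at most $\lambda_j$. Therefore

$$\|E_j\|\le\|(I-O_j)P(\theta_j+x_j)\|+\|(I-O_j^\top)x_j\|\le2\lambda_j\|Q_j-Q'_j\|.$$

All other blocks of $E$ vanish.

Splitting singular value decompositions writes $E$ as a sum of two orthogonal elements of $\mathcal M$. So $|\langle v,E\rangle|\le\sqrt2\|E\|$ and $\|WE\|_{\mathcal M}\le\|E\|/\sqrt2$. By Lemma 2, $h$ changes by at most

$$11\|E\|\le22\nu\Big(\sum_jm_j\|Q_j-Q_j'\|^2\Big)^{1/2}.$$

Let $\bar h(\varepsilon)=\mathbb E[h\mid\varepsilon]$. Applying (F1) conditionally on $\varepsilon$ gives

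$$\mathbb P\big(|h-\bar h(\varepsilon)|>C\nu\sqrt\tau\big)\le\tfrac12e^{-\tau}.\tag{11}$$

**Step 2: directions in the noise space.** Let $V\subseteq\mathcal M$ be the linear span of the active scalar and vector blocks, and let $\Pi$ be the orthogonal projection onto $V$. By (D1), the operator $G=\Pi A^\top A|_V$ satisfies $G\succeq\frac12\mathrm{Id}$. For each active scalar block $i$, with unit vector $e_i$, define

$$a_i=AG^{-1}\Pi We_i\in\mathbb R^n,\qquad \ell_i=We_i-A^\top a_i .$$

For any coefficients $\beta_i$,

$$\Big\|\sum_i\beta_ia_i\Big\|^2\le2\Big\|\Pi W\sum_i\beta_ie_i\Big\|^2.$$

Using (D2) for a single index, and (D1) with duality for general $\beta$, we obtain

$$\|a_i\|^2\le2\delta^2,\qquad\sum_i\langle g,a_i\rangle^2\le\tfrac12\|g\|^2\quad\text{for all }g\in\mathbb R^n.\tag{12}$$

By construction $\Pi\ell_i=0$, so $\|\ell_i\|_{\mathcal M}=0$ if no matrix block is active. In general, (D2), (10) and (12) give $\|\ell_i\|_{\mathcal M}\le3\delta$. In either case,

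$$\sum_i\|\ell_i\|_{\mathcal M}^2\le9k_0\delta^2.\tag{13}$$

**Step 3: one sign flip.** Fix $\theta$, and let $\theta^i$ be $\theta$ with the $i$-th sign flipped. In Lemma 2(ii) we have $E=\zeta e_i$. The scalar $\zeta$ depends on $w$, but always $|\zeta|\le2\lambda_i\le2\nu$. Moreover,

$$\sigma_nA^\top w-\zeta We_i=\sigma_nA^\top\big(w-\zeta a_i/\sigma_n\big)-\zeta\ell_i .$$

Write $F=h(\theta,\cdot)$ and $M=2\nu/\sigma_n$. Lemma 2 gives

$$|h(\theta^i,w)-h(\theta,w)|\le2\nu|v_i|+26\nu\|\ell_i\|_{\mathcal M}+\sup_{|\xi|\le M}|F(w+\xi a_i)-F(w)|.\tag{14}$$

Since $F$ is Lipschitz, for almost every $w$ the supremum is at most

$$\int_{-M}^M|\langle\nabla F(w+\xi a_i),a_i\rangle|\,d\xi.$$

For fixed $\xi$, the Gaussian shift formula and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E_w|\langle\nabla F(w+\xi a_i),a_i\rangle|&=\mathbb E_w\Big[|\langle\nabla F(w),a_i\rangle|\,e^{\xi\langle w,a_i\rangle-\xi^2\|a_i\|^2/2}\Big]\\&\le e^{\xi^2\|a_i\|^2/2}\,\gamma_i,\end{aligned}$$

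where $\gamma_i^2=\mathbb E_w\langle\nabla F(w),a_i\rangle^2$. By (12), the last exponent is at most $M^2\delta^2\le1$. Taking expectations in (14),

$$\mathbb E_w|h(\theta^i,w)-h(\theta,w)|\le2\nu|v_i|+26\nu\|\ell_i\|_{\mathcal M}+2eM\gamma_i .\tag{15}$$

**Step 4: all sign flips.** The $\gamma_i$ all involve the same gradient at the same point. So (12) and Step 1 give

$$\sum_i\gamma_i^2\le\tfrac12\mathbb E\|\nabla F\|^2\le128\sigma_n^2.$$

Also $\sum_iv_i^2\le\|v\|_{\mathcal M}^2=1$. Square (15), sum over $i$, and use (13). Averaging over $Q$ with Jensen's inequality yields

$$\sum_i\big(\bar h(\varepsilon^i)-\bar h(\varepsilon)\big)^2\le C\nu^2(1+k_0\delta^2)\qquad\text{for every }\varepsilon .$$

Since $\mathbb E\bar h=0$, (F2) and (11) finish the proof. ∎

## C Proof of Proposition 1

Let $e_{l,i}$, for $1\le l\le N$ and $0\le i\le q$, be the standard basis of $\mathbb R^n$. The columns of $A$ for component 2 are the $e_{l,i}$ with $i\ge1$. Those for component 1 are

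$$f_l=\frac\delta{\sqrt q}\sum_{i=1}^qe_{l,i}+\sqrt{1-\delta^2}\,e_{l,0}.$$

Each component has orthonormal columns, and (D1) and (D2) are immediate. The cross term of the loss is at most $\delta\|\Delta_1\|\|\Delta_2\|\le\frac14(\|\Delta_1\|^2+\|\Delta_2\|^2)$. So (C1)–(C4) hold with curvature $\frac12$ and zero tolerances.

With probability at least $1-4/p$, both (3) and $\sigma_n\|w\|_\infty\le\lambda/2$ hold. On this event write $\theta^*_2=2\lambda\varepsilon$, and set

$$\hat\theta_{1,l}=\frac1{1-\delta^2}\,S\Big(\frac{\delta\lambda}{\sqrt q}\sum_i\varepsilon_{l,i}+\sigma_n\sqrt{1-\delta^2}\,w_{l,0}\Big),$$

$$\hat\theta_{2,l,i}=\lambda\varepsilon_{l,i}+\sigma_nw_{l,i}-\frac\delta{\sqrt q}\hat\theta_{1,l}.$$

The last term has magnitude at most $\frac43\delta^2\lambda\le\lambda/3$, so $\hat\theta_{2,l,i}$ has sign $\varepsilon_{l,i}$. The residual $y/\sqrt n-A\hat\theta$ has coordinates $\lambda\varepsilon_{l,i}$ for $i\ge1$, and $\sigma_nw_{l,0}-\sqrt{1-\delta^2}\,\hat\theta_{1,l}$ for $i=0$. Its inner product with $f_l$ therefore lies in $\lambda\,\partial|\hat\theta_{1,l}|$. Thus $\hat\theta$ solves (2). It is the only solution, since $A$ is invertible.

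If $\varepsilon_{l,i}=1$ for all $i$, then

$$\hat\theta_{1,l}\ge\big(\delta\sqrt q-\tfrac32\big)\lambda\ge\delta\lambda\sqrt q/4\ge\lambda/2.$$

This proves (a). In (b), the number of such $l$ is binomial with mean $N2^{-q}\ge N^{3/4}/2$. By Chernoff's bound, it is at least $N^{3/4}/4$ with probability at least $1-e^{-N^{3/4}/16}$. ∎

## D Proof of Proposition 2

We use the deviation inequality of [13]. Let $U$ be a symmetric set of radius $R$ and Gaussian width $\operatorname{gw}(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$. With probability at least $1-2e^{-t}$,

$$\sup_{x\in U}\big|\,\|Xx\|-\sqrt n\|x\|\,\big|\le C_K\big(\operatorname{gw}(U)+R\sqrt t\big).$$

Let $U_0=\{BD:D\in\mathcal M,\ \|D\|\le1\}$. A difference of two elements of $\mathcal M$ is a sum of two orthogonal ones, so $B$ is 2-Lipschitz on $\mathcal M$. By the Sudakov–Fernique inequality,

$$\operatorname{gw}(U_0)\le2\,\mathbb E\|g\|_{\mathcal M}\le2\Big(\sum_j2r_j\,\mathbb E\|g_j\|_{\rm op}^2\Big)^{1/2}\le C\sqrt d .$$

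In the same way, the image $U_j$ under $B$ of the atoms of block $j$ has width at most $C\sqrt{m_j}$. Both sets have radius at most 2.

Apply the deviation inequality to $(U_0\cup U_j)+(U_0\cup U_j)$ and polarize. After a union bound over $j$,

$$\big|\tfrac1n\langle Xx,Xx'\rangle-\langle x,x'\rangle\big|\le C_K\sqrt{d/n}\qquad\text{for all }j\text{ and all }x,x'\in U_0\cup U_j .$$

All three claims follow. ∎

## E Proof of Corollary 1

Condition on a design satisfying Proposition 2. For each atom $a$, the variable $\langle a,b\rangle$ is Gaussian with variance at most $9\sigma_n^2$. The nets used for (8) show that (3) holds with probability at least $1-pe^{-t}$, if $C_0$ is large enough.

Since $\nu\le C_0\sigma_n\sqrt\rho$, we have

$$\eta\le C_0\big(\delta\sqrt\rho+\delta^2\sqrt{\rho k_0}\big).$$

The hypotheses make $\delta^2\omega$ sufficiently small, so Theorem 1 applies. ∎

## F Proof of Corollary 2

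First restrict (2) by requiring $\theta_g$ to vanish outside the active groups and $\theta_s$ to vanish inside them. This is our model with $\Omega=\mathbb R^p$, $B=\mathrm{Id}$ and $k_0=0$.

In Appendix D, take the $U_j$ to be the unit spheres of all the groups, active or not. This gives (D1). It also gives $\|Wa\|_{\mathcal M}\le\delta$ and $\|Aa\|\le3$ for every unit vector $a$ supported in one group, where

$$\delta^2\le C_K\frac{k_s+(k_g+1)m}{n}.$$

Whatever the constants $C_2\ge C_1\ge2$, the sample size condition makes $\eta\le C_2\delta\sqrt t\le c$ once its constant is large enough.

Let $u=b-W\Delta$ as in Appendix B. Proposition 3, Gaussian tails and nets show that, with probability at least $1-Cpe^{-t}$,

$$\|b\|_\infty+\|u\|_\infty\le C\sigma_n\sqrt t,\qquad \|b_G\|+\|u_G\|\le C\sigma_n\sqrt m\quad\text{for every group }G.$$

Here $C$ does not depend on $C_1$ or $C_2$. With the same probability, (8) holds, and every active group satisfies $\|\theta^*_G\|_\infty\le\sqrt{2t/m}\,\|\theta^*_G\|$ by the spherical cap bound.

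For large $C_1$ and $C_2$, (3) holds. So $\hat\theta=\theta^*+\Delta$ is the unique solution of the restricted program, and its negative gradient is $z=P(\theta^*+u)$. It remains to check the omitted variables.

On an active group,

$$z_G=\frac{\lambda_g(\theta^*_G+u_G)}{\max\{\lambda_g,\|\theta^*_G+u_G\|\}}.$$

The denominator is at least $\|\theta^*_G\|/2$, because $\|u_G\|\le\lambda_g$. Hence

$$\|z_G\|_\infty\le2\lambda_g\sqrt{2t/m}+\|u\|_\infty<\lambda_s,$$

if $C_2$ is large compared with $C_1$.

On an inactive group, $z_i=u_i$ off the support of $\theta^*_s$. Hence

$$\|z_G\|\le\lambda_s\sqrt{cm/t}+\|u_G\|<\lambda_g,$$

if $C_1$ is large and $c$ is small.

The optimality conditions of the full program therefore hold, strictly at every omitted variable. Every solution of the full program thus solves the restricted one. Parts (a) and (b) of Theorem 1 complete the proof. ∎

## G Proof of Corollary 3

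The Gram condition is (D1). Every entry of $W$ has magnitude at most $\mu$, so (D2) holds with $\delta=\mu\sqrt k$. Since $k_0=0$, we have $\eta\le4\mu\sqrt{k\log p}$.

Each $b_j$ is $N(0,\sigma_n^2)$, so (3) fails with probability at most $2/p$. Apply Theorem 1 with $t=2\log p$. ∎
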